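# Matched Observational Studies with an Unknown Dose Link: Design Sensitivity as a Travelling Salesman Length, and Near-Optimal Pairing

Claude

*Autonomous unpublished manuscript*

## Abstract

Sensitivity analysis with a non-binary treatment relies on a dose link, which describes how an unmeasured confounder acts across treatment levels. The link is not identified, yet existing measures of robustness take it as given. We determine how much hidden bias a pair-matched study can withstand when the link is unknown. The answer is a length, measured in Hilbert's projective metric on the outcome distributions at the different treatment levels. For a discrete treatment and an arbitrary link, the largest attainable log design sensitivity is the length of the shortest path visiting all these distributions. For discrete or continuous doses and an arbitrary monotone link, it is the arc length of the curve they trace. One exact test attains these values and the optimal Bahadur-Rosenbaum slope. Dichotomization reaches only the diameter, which gives a necessary and sufficient condition for a dose-response gradient to add robustness. Finally, in strata of size $n$, one randomized pairing rule comes within a factor $O(\log n)$ of the most efficient pairing, for every alternative, monotone link and level of bias. No rule improves on this order.

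## 1 Introduction

### 1.1 Background: Robustness of Matched Studies with General Treatment Types

A matched observational study is persuasive to the extent that its findings survive allowance for unmeasured confounding. Design sensitivity (Rosenbaum, 2004) is the level of bias beyond which a test stops being consistent. Below that level, the Bahadur-Rosenbaum slope (Rosenbaum, 2015) measures how fast the worst-case $p$-value decays.

Heng, Chiu and Kang (2024), henceforth HCK, extended both measures to pairs with general treatments. Zhang et al. (2024) had earlier obtained design sensitivities for binary outcomes. Both papers use the model of Rosenbaum (1989), in which a pair with doses $a$ and $b$ has assignment odds at most $\exp\{\gamma|\phi(a)-\phi(b)|\}$. The function $\phi$ is the *dose link*.

### 1.2 Motivation: An Unidentified Link and an Unsettled Choice of Design

HCK observe that $\phi$ is not identified and argue that it must nevertheless be specified (their Appendices D.1 and D.4). This choice can decide the conclusion. Let doses lie in $[0,1]$, and let a binary outcome have logit risk $\tau\min(1,z/\delta)$ for a small $\delta$. By Theorem 3.1 below, an efficient test that assumes $\phi(z)=z$ rejects for all $\gamma<\tau/\delta$ in large samples. Yet the same data arise with no treatment effect at $\gamma=\tau$, if the link is $\min(1,z/\delta)$ and the confounder equals the outcome.

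It is therefore unclear how much of the robustness credited to a dose-response gradient comes from the data and how much comes from the link. Whether such a gradient helps is an old question (Hill, 1965; Rosenbaum, 2003).

The design is also unsettled. Pairing distant doses strengthens the signal (Baiocchi et al., 2010), but it admits more bias (Heng et al., 2023; HCK, Appendix D.6). To our knowledge, no rule for choosing dose gaps has a guarantee across dose-response curves.

### 1.3 Our Contributions: Sensitivity Analysis Without a Specified Link

- First, we give an exact test that is valid over a whole class of links. It attains the largest design sensitivity and slope of any such test (Theorem 3.1).
- Second, and mainly, we compute this design sensitivity for general treatment spaces and pairing designs (Theorem 3.2). It is a travelling salesman length for arbitrary links and an arc length for monotone links.
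- Third, we determine exactly what dichotomization loses (Corollary 3.3). We also show that a two-dimensional response cannot be explained by one confounder of any strength (Corollary 3.4).
- Fourth, we construct a pairing that is within a logarithmic factor of optimal for all alternatives at once, and we prove that the logarithm is necessary (Theorems 4.1 and 4.2). These two results also apply to a specified link.

**Table 1.** Scope of earlier work and of this paper.

| | Binary treatments | General treatments, link specified | General treatments, link unknown |
|---|---|---|---|
| Design sensitivity | Rosenbaum (2004) | Zhang et al. (2024); HCK | Theorems 3.1, 3.2 |
| Efficiency | Rosenbaum (2015) | HCK | Theorem 3.1 |
| Near-optimal dose gaps | not applicable | Theorems 4.1, 4.2 | Theorems 4.1, 4.2 |

The closest work on unknown links is Chiu and Kang (2025), who maximize a contingency-table $p$-value over a list of links with values in $\{0,1\}$. Fogarty and Hasegawa (2019) allow heterogeneous bias that is not tied to doses. Dalal and Tchetgen Tchetgen (2025) derive bounds for a specified sensitivity function. Yadlowsky et al. (2022) prove optimality of a design sensitivity for a binary treatment by constructing an indistinguishable null, an idea that we also use.

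The tools behind Theorem 3.1 are standard. They are exponential bounds for signs (Rosenbaum, 2015; Howard and Pimentel, 2021), minimization over a composite null (Wasserman et al., 2020), and the likelihood ratio bound on slopes (Raghavachari, 1970). The ordering argument in Theorem 3.2 is a weighted form of the Gallai-Roy theorem (Roy, 1967). The distribution of gaps in Section 4 resembles that of Kleinberg (2000).

## 2 Review

### 2.1 Matched Pairs and the Sensitivity Model

Treatments take values in a separable metric space $\mathcal T$. Pair $i=1,\dots,I$ has common covariates $x_i$ and two distinct treatments $a_i,b_i$. These are listed by a fixed rule, with $a_i<b_i$ when $\mathcal T\subset\mathbb R$. The outcomes $Y_{i1},Y_{i2}$ may be of any type, and all $\sigma$-fields are countably generated.

Write $W_i=(x_i,a_i,b_i,Y_{i1},Y_{i2})$. Let $S_i=1$ if subject 1 receives $a_i$, and $S_i=-1$ otherwise. Let $\mathcal W$ denote all the data other than these signs.

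A *link* is a Borel function $\phi:\mathcal T\to[0,1]$. The Rosenbaum model is
$$P(Z=z\mid x,u)\propto\eta(z,x)\exp\{\gamma\phi(z)u\},\qquad u\in[0,1].\tag{1}$$
With this scaling, $\Gamma=e^\gamma$ bounds the odds ratio between any two treatments. For binary treatments it is the classical parameter.

Under Fisher's null hypothesis of no effect, the signs are conditionally independent with log odds $\gamma\{\phi(a_i)-\phi(b_i)\}(u_{i1}-u_{i2})$. As $u$ varies, these log odds take all values satisfying
$$|\operatorname{logit}P(S_i=1\mid\mathcal W)|\le t_\phi(W_i):=\gamma|\phi(a_i)-\phi(b_i)|.\tag{2}$$

Let $\Phi$ be a class of links. A $p$-value is *valid for $(\Phi,\gamma)$* if $P(p\le\alpha\mid\mathcal W)\le\alpha$ for all $\alpha$ and $\mathcal W$, whenever the signs are conditionally independent and satisfy (2) for some $\phi\in\Phi$. The setting of HCK is $\Phi=\{\phi\}$. We write $\Phi_{\rm all}$ for all links and, when $\mathcal T\subset\mathbb R$, $\Phi_{\rm mon}$ for all nondecreasing links.

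### 2.2 Designs, Alternatives, and Power

To study power, we sample $N$ independent and identically distributed strata. Each has $n$ subjects who share a covariate value $x$. A *design* forms disjoint pairs within each stratum, using $x$, the treatments and random numbers, but not the outcomes. A fair coin labels the members of each pair. The case $n=2$ gives independent pairs.

Under the alternative, outcomes are conditionally independent with positive densities $p(y\mid z,x)$ relative to a $\sigma$-finite measure $\mu$. Given $\mathcal W$, the signs are then independent with log odds $h(W_i)$, where
$$h(x,a,b,y_1,y_2)=\log\frac{p(y_1\mid a,x)\,p(y_2\mid b,x)}{p(y_2\mid a,x)\,p(y_1\mid b,x)}.$$

Let $\rho(A)$ be the expected number of pairs in one stratum with $W_i\in A$. The slope of a test is the almost sure limit of $-2N^{-1}\log p$. Its log design sensitivity is the supremum of the values of $\gamma$ at which its power tends to one.

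## 3 A Link-Free Framework for General Treatments

### 3.1 An Exact Test and Its Optimality

Fix a countable algebra that generates the $\sigma$-field of $W_i$. Let $\lambda_1,\lambda_2,\dots$ enumerate the simple functions on this algebra with rational values. Define
$$M(\lambda,t)=\cosh\lambda+\sinh|\lambda|\,\tanh(t/2),$$
$$\mathcal E(\phi)=\sum_{m=1}^{I}\frac1{m(m+1)}\prod_{i=1}^I\frac{\exp\{\lambda_m(W_i)S_i\}}{M\{\lambda_m(W_i),t_\phi(W_i)\}},\qquad p^*=\min\Big\{1,\ \frac1{\inf_{\phi\in\Phi}\mathcal E(\phi)}\Big\}.$$
We consider only classes for which this infimum is measurable.

For $\Phi_{\rm mon}$, computing $p^*$ is a finite-dimensional convex program. Indeed, $t_\phi$ is linear in the values of $\phi$ at the observed doses, and $M$ is concave in $t\ge0$, so $\mathcal E$ is log-convex.

Say that $\phi$ *explains the alternative at $\gamma$* if $|h|\le t_\phi$ holds $\rho$-almost everywhere. Define
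$$\gamma_*(\Phi)=\inf\{\gamma:\text{some }\phi\in\Phi\text{ explains the alternative at }\gamma\},$$
with $\inf\emptyset=\infty$. Also define
$$k(h,t)=\int_t^\infty(\operatorname{expit}|h|-\operatorname{expit}s)_+\,ds,\qquad J(\phi)=\int k(h,t_\phi)\,d\rho,\qquad \Upsilon=2\inf_{\phi\in\Phi}J(\phi).$$

Call $\Phi$ *regular* if it has two properties:

- Every sequence in $\Phi$ has a subsequence that converges pointwise to a member of $\Phi$.
- For every finite measure and every $\epsilon>0$, finitely many brackets $\{\phi:\underline\phi\le\phi\le\overline\phi\}$ of $L^1$ width at most $\epsilon$ cover $\Phi$.

Regular classes include a single link, $\Phi_{\rm all}$ on a countable $\mathcal T$, and the links with a given Lipschitz bound on a compact $\mathcal T$. The class $\Phi_{\rm mon}$ is regular by Helly's selection theorem and van der Vaart and Wellner (1996, Theorem 2.7.5).

**Theorem 3.1 (Optimal Link-Free Test).**

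(i) The $p$-value $p^*$ is valid for $(\Phi,\gamma)$ at every sample size.

(ii) Every sequence of valid $p$-values satisfies $\limsup -2N^{-1}\log p\le\Upsilon$ almost surely. If $\gamma>\gamma_*(\Phi)$, its power at level $\alpha$ is at most $\alpha$ for every $N$.

(iii) If $\Phi$ is regular, then $-2N^{-1}\log p^*\to\Upsilon$ almost surely, and $\Upsilon>0$ for $\gamma<\gamma_*(\Phi)$.

For a regular class, $e^{\gamma_*(\Phi)}$ is thus the largest design sensitivity of any test, and it is attained without knowing the alternative. All proofs are in Appendix A.

### 3.2 Link-Free Design Sensitivity: Concept and Formulas

Let $\kappa$ be the law of $x$. The distance between two treatments is the largest log odds ratio that they produce in the outcome:
$$d(a,b)=\operatorname*{ess\,sup}_{(x,y_1,y_2)}|h(x,a,b,y_1,y_2)|,$$
where the essential supremum is relative to $\kappa\otimes\mu\otimes\mu$. This is Hilbert's projective distance (Birkhoff, 1957) between the two outcome laws, maximized over covariates. It may be infinite. It satisfies the triangle inequality, because $h$ for $(a,b)$ is the sum of $h$ for $(a,c)$ and $h$ for $(c,b)$.

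**Condition 1.** There are a law $\nu$ with full support on $\mathcal T$ and a symmetric open set $G$ of pairs of distinct treatments with the following property. Under $\rho$, the distribution of $(x,a,b)$, symmetrized in $a$ and $b$, has the same null sets as $\kappa\otimes\nu\otimes\nu$ restricted to $(a,b)\in G$. In addition, $d(a',a)\to0$ as $a'\to a$.

We call $G$ the *comparison graph*. The design is *complete* if $G$ contains all pairs of distinct treatments. The continuity requirement is automatic for discrete treatments.

Put $d_G=d$ on $G$ and $d_G=0$ elsewhere. For a finite set $F\subset\mathcal T$ with a linear order $\prec$, let
$$V(F,\prec)=\max\Big\{\sum_{j=1}^r d_G(c_{j-1},c_j):\ c_0\prec\dots\prec c_r\text{ in }F\Big\}.$$

**Theorem 3.2 (Design Sensitivity as a Length).** Assume Condition 1.

(i) With suprema over finite sets $F\subset\mathcal T$,
$$\gamma_*(\Phi_{\rm all})=\sup_F\min_\prec V(F,\prec),\qquad\gamma_*(\Phi_{\rm mon})=\sup_FV(F,<).$$

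(ii) For a complete design, these are the travelling salesman length and the arc length:
$$\gamma_*(\Phi_{\rm all})=\Lambda:=\sup_{\{c_0,\dots,c_r\}\subset\mathcal T}\ \min_{\sigma}\sum_{j=1}^r d(c_{\sigma(j-1)},c_{\sigma(j)}),$$
$$\gamma_*(\Phi_{\rm mon})=L:=\sup_{c_0<\dots<c_r}\sum_{j=1}^r d(c_{j-1},c_j).$$
Here $\sigma$ ranges over permutations of $\{0,\dots,r\}$.

(iii) Suppose the design is complete, $\mathcal T\subset\mathbb R$ and $0<L<\infty$. Let $L(a,b)$ be the arc length between $a$ and $b$. Every nondecreasing link that explains the alternative at $\gamma$ satisfies
$$\gamma\{\phi(b)-\phi(a)\}\ge L(a,b)\quad\text{for almost all }a<b.$$
Normalized arc length gives equality at $\gamma=L$.

A confounder with an unknown link may arrange the treatments along a line in any order. Between neighbours on that line it must supply at least the observed odds ratio, and these amounts add up. A monotone link is forced to use the dose order.

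Part (iii) is a dose-by-dose analogue of the inequality of Cornfield et al. (1959). Although the link is not identified, there is a smallest monotone link that removes the effect. In particular, the least population value of HCK's parameter $\overline\Gamma$ that explains the alternative is the average of $e^{L(a,b)}$ over pairs.

The formula for $\Lambda$ cannot be simplified in general. Any metric $\delta$ on a finite $\mathcal T$ arises as $d$: let $x$ range over $\mathcal T$, and give a binary outcome the logit risk $\delta(z,x)$. Computing $\Lambda$ is therefore NP-hard.

If $\mathcal T$ is finite and all distances equal $\tau\in(0,\infty)$, then $\gamma_*(\Phi_{\rm all})=\{\chi(G)-1\}\tau$, where $\chi$ is the chromatic number. To see this, note that $\lfloor\gamma\phi/\tau\rfloor$ is a proper colouring for any explaining link, and that any proper colouring gives an explaining link.

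### 3.3 What Dichotomization Loses

Let $D=\sup_{a,b}d(a,b)$ be the diameter. A design is *dichotomized* if $G=(A\times B)\cup(B\times A)$ for disjoint open sets $A$ and $B$. For monotone links we also require $A$ to lie below $B$.

**Corollary 3.3 (Dichotomization Attains the Diameter).**

(i) In a given sample with $\gamma>0$, the class $\Phi_{\rm all}$ allows exactly the assignment laws allowed by the classical bounds with $\Gamma=e^\gamma$ if and only if the observed pairs form a bipartite graph on the observed treatments. For $\Phi_{\rm mon}$ the condition is $\max_i a_i<\min_i b_i$.

(ii) Under Condition 1, a test valid under the classical bounds with $\Gamma\ge e^D$ has power at most its level. For either class, the supremum of $\gamma_*$ over dichotomized designs is $D$.

(iii) Under Condition 1, $D\le\Lambda\le L$. If $D<\infty$, then $\Lambda=D$ if and only if $d(a,b)=|\theta(a)-\theta(b)|$ for some real function $\theta$. Likewise, $L=D$ if and only if this holds with $\theta$ nondecreasing.

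HCK's Theorem 3.1 shows that the classical bounds cannot be both valid and sharp for a fixed smooth confounding model. Part (i) shows that they are both valid and sharp for a dichotomized design once the link is unknown.

Part (iii) says when a gradient adds robustness. Suppose there are no covariates and the outcome has monotone likelihood ratios in the dose. Then $d(a,b)$ is the increment of a monotone log likelihood ratio over the whole outcome range. These increments add along the dose order, so $L=D$, and comparing extreme doses is already optimal. In other cases the gain can be arbitrarily large.

**Table 2.** Diameter, travelling salesman length and arc length in three examples.

| Alternative | $D$ | $\Lambda$ | $L$ |
|---|---|---|---|
| Binary outcome with continuous logit risk $f$ on $[0,1]$ | $\max f-\min f$ | $\max f-\min f$ | total variation of $f$ |
| Doses in $[0,m]$; subgroup $x\in\{1,\dots,m\}$ has logit risk $\tau\min\{1,(z-x+1)_+\}$ | $\tau$ | $m\tau$ | $m\tau$ |
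| Doses in $[0,1]^2$; two independent binary outcomes with logit risks $\tau z_1,\tau z_2$ | $2\tau$ | $\infty$ | not defined |

In the first row, $d(a,b)=|f(a)-f(b)|$. In the second, $d(a,b)\le\tau\min(1,|a-b|)$, with equality at integer doses. Thus three subgroups that respond over different dose ranges, each with odds ratio 2, give design sensitivity 8, while the best dichotomization gives 2. The last row is a case of the following result.

**Corollary 3.4 (Multivariate Treatments).** Assume Condition 1 with a complete design. Suppose $\mathcal T$ contains a two-dimensional square on which $d(a,b)\ge c\|a-b\|$ for some $c>0$. Then $\Lambda=\infty$, and for every regular class the test $p^*$ is consistent at every $\gamma$.

That a low-dimensional confounder cannot bias all treatment contrasts is familiar from Rosenbaum (2006) and Zheng et al. (2021). Here the link is nonparametric and the unbiased contrasts need not be known.

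### 3.4 Comparison with Designs Other Than Pairs

Let $u$ take values in an arbitrary space, and replace (1) by
$$\frac{P(Z=a\mid x,u)\,P(Z=b\mid x,u')}{P(Z=a\mid x,u')\,P(Z=b\mid x,u)}\le e^{\gamma|\phi(a)-\phi(b)|}\tag{3}$$
for all $a,b$ and almost all $x,u,u'$. This is the model of Dalal and Tchetgen Tchetgen (2025) with an unknown sensitivity function. It implies (2), so $p^*$ remains valid.

Model (3) covers any number of confounders with nondecreasing links. For the model proportional to $\eta(z,x)\exp\{\sum_r\gamma_r\phi_r(z)u_r\}$, take $\gamma=\sum_r\gamma_r$ and $\phi=\sum_r\gamma_r\phi_r/\gamma$.

**Proposition 3.5.** Assume Condition 1. If $\gamma\ge\Lambda$, the alternative law of $(x,Z,Y)$ also arises in a population with no treatment effect that satisfies (3) for some link. If $\gamma\ge L$, the link can be taken nondecreasing.

Under (3), therefore, no method of matching, weighting or regression can exceed the lengths in Theorem 3.2.

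## 4 A Pairing That Adapts to the Dose-Response Curve

### 4.1 Methodology and Properties

Removing close pairs shrinks $G$, so it cannot increase $\gamma_*$. Close pairs may still be inefficient, and the best gap depends on the unknown alternative. We therefore mix all scales.

Let $\mathcal T\subset\mathbb R$. In each stratum, the *harmonic design* $\mathcal H$ proceeds as follows.

1. Rank the $n$ subjects by dose, breaking ties at random.
2. Draw a gap $g\in\{1,\dots,n-1\}$ with probability proportional to $1/(g+1)$, and draw a parity by a fair coin.
3. Pair ranks $j$ and $j+g$ whenever $j+g\le n$ and $\lfloor(j-1)/g\rfloor$ has that parity. Drop pairs with equal doses.

These pairs are disjoint. Exchanging the doses within a pair leaves the pairing unchanged, so (2) applies. Write $\Upsilon(\mathcal D)$ for the quantity $\Upsilon$ under design $\mathcal D$.

**Theorem 4.1 (Near-Optimality of Harmonic Pairing).** For every $n\ge2$, every class $\Phi\subset\Phi_{\rm mon}$, every $\gamma\ge0$, every alternative and every design $\mathcal D$,
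$$\Upsilon(\mathcal H)\ \ge\ \frac{\Upsilon(\mathcal D)}{52\log n}.$$

The competing design may be chosen with full knowledge of the alternative. Condition 1 is not needed, so the theorem also covers normal errors, for which $d$ is infinite and only the slope is informative. For a regular class, it follows that $\mathcal H$ attains the largest design sensitivity of any pairing.

**Theorem 4.2 (The Logarithm Is Necessary).** Fix $\gamma>0$. Let every stratum have doses $1,\dots,n$ and no covariates. Let $\Phi\subset\Phi_{\rm mon}$ contain the link $z/n$. For every design $\mathcal D$, there are an alternative with a binary outcome and a design $\mathcal D'$ with $\Upsilon(\mathcal D')>0$ such that
$$\Upsilon(\mathcal D)\le\frac{C_\gamma}{\log n}\,\Upsilon(\mathcal D').$$
The constant $C_\gamma$ depends only on $\gamma$.

Theorem 4.1 rests on a triangle inequality for evidence. If a distant comparison resists a given amount of bias, then so does one of the two comparisons through any intermediate dose, up to a universal constant. Lemma A.1 makes this precise.

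## 5 Discussion: Limitations and Future Directions

For continuous treatments, some restriction on the link is unavoidable. If all observed treatments are distinct, the observed graph is bipartite, and $\Phi_{\rm all}$ gives only the classical bounds. In that setting $\Lambda$ is a lower bound on $\gamma_*(\Phi)$ for every regular class under a complete design. The arc length formula is attained for continuous doses because $\Phi_{\rm mon}$ is regular.

The arc length allows any number of confounders with monotone links, but the travelling salesman length depends on there being a single link. On a finite $\mathcal T$, give each subset its own confounder, with an indicator link and strength $2D/2^{|\mathcal T|}$. Half the subsets separate any two treatments, so total strength $2D$ explains the alternative. The exact value for a fixed number of unrestricted links remains open.

Our power results are asymptotic. Since $d$ is an essential supremum, approaching these limits may require large samples. The constant 52 is not optimized, and Theorem 4.2 concerns a single pairing rather than several analyses of the same strata. Under the narrower model (1), we make no optimality claim for matched sets larger than pairs.

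## Appendix A: Proofs

### A.1: Proof of Theorem 3.1

A sign with log odds $s$ has mean $\tanh(s/2)$. We use three elementary facts.

- The function $k$ lies in $[0,\log2]$, is $\tfrac12$-Lipschitz in $t$, and vanishes exactly when $|h|\le t$.
- The value $k(h,t)$ is the Kullback-Leibler divergence of a sign with log odds $h$ from a sign whose log odds are $h$ clipped to $[-t,t]$. Both quantities vanish at $t=|h|$ and have derivative $\operatorname{expit}t-\operatorname{expit}|h|$ for $t<|h|$.
- Put $B(\lambda,h,t)=\lambda\tanh(h/2)-\log M(\lambda,t)$. Since $M(\lambda,t)=\cosh(|\lambda|+t/2)/\cosh(t/2)$, the function $B$ is concave and 2-Lipschitz in $\lambda$, and it is zero at $\lambda=0$. Its maximum is $k(h,t)$, attained at $\lambda^*=\operatorname{sign}(h)(|h|-t)_+/2$.

*Part (i).* Under (2),
$$E(e^{\lambda S_i}\mid\mathcal W)=\cosh\lambda+\sinh\lambda\;E(S_i\mid\mathcal W)\le M\{\lambda,t_\phi(W_i)\}.$$
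By independence, $E\{\mathcal E(\phi)\mid\mathcal W\}\le1$ at the true link. For $\alpha<1$, the event $p^*\le\alpha$ implies $\mathcal E(\phi)\ge1/\alpha$. Markov's inequality completes the argument.

*Part (ii).* Fix $\phi\in\Phi$, and let $P$ be the alternative law. Let $Q$ give $\mathcal W$ the same law and make the signs conditionally independent, with log odds $h$ clipped to $[-t_\phi,t_\phi]$. Validity gives $Q(p\le\alpha)\le\alpha$.

Let $R_N=dP/dQ$ for $N$ strata. Then
$$P\{p\le e^{-N(J(\phi)+2\epsilon)},\ R_N\le e^{N(J(\phi)+\epsilon)}\}\le e^{-N\epsilon}.$$
The log likelihood ratio of one stratum is integrable, because the clipped log odds are bounded and a sign has entropy at most $\log 2$. By the strong law, $N^{-1}\log R_N\to J(\phi)$ almost surely. The Borel-Cantelli lemma then gives $\limsup-N^{-1}\log p\le J(\phi)$. Now take a sequence of links along which $J$ tends to its infimum.

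If $\gamma>\gamma_*(\Phi)$, some $\phi$ explains the alternative. For that link $P=Q$, so the power is at most $\alpha$.

*Part (iii).* We may assume $\rho\ne0$, so that $I\to\infty$. Cover $\Phi$ by finitely many nonempty brackets $[\underline\phi_j,\overline\phi_j]$ with values in $[0,1]$. Take their width to be at most $\epsilon$ under the sum of the $a$- and $b$-marginals of $\rho$. Put
$$t_j=\gamma\max\{\overline\phi_j(a)-\underline\phi_j(b),\ \overline\phi_j(b)-\underline\phi_j(a)\}.$$
For $\phi$ in bracket $j$, we have $t_\phi\le t_j$ and $\int(t_j-t_\phi)\,d\rho\le\gamma\epsilon$. Hence
$$\int k(h,t_j)\,d\rho\ge\Upsilon/2-\gamma\epsilon/2.$$

Truncate the maximizer $\lambda^*$ of $B(\cdot,h,t_j)$ at $\pm c$. By concavity the resulting value of $B$ lies in $[0,\log 2]$, and it tends to $k(h,t_j)$ as $c\to\infty$. The functions $\lambda_m$ are dense in $L^1(\rho)$. So there is an index $m_j$ with
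$$\int B(\lambda_{m_j},h,t_j)\,d\rho\ge\Upsilon/2-\gamma\epsilon/2-\epsilon.$$

The function $M$ is nondecreasing in $t$. Once $I\ge\max_jm_j$, we therefore have
$$\inf_\phi\log\mathcal E(\phi)\ge\min_j\Big(\sum_i\big[\lambda_{m_j}(W_i)S_i-\log M\{\lambda_{m_j}(W_i),t_j(W_i)\}\big]-\log\{m_j(m_j+1)\}\Big).$$
Apply the strong law to these finitely many sums and let $\epsilon\to0$. This gives $\liminf-2N^{-1}\log p^*\ge\Upsilon$, and part (ii) gives the reverse inequality.

Finally, suppose $\Upsilon=0$. A minimizing sequence of links has a subsequence converging pointwise to some $\phi\in\Phi$. Bounded convergence gives $J(\phi)=0$. Thus $\phi$ explains the alternative and $\gamma\ge\gamma_*(\Phi)$. ∎

### A.2: Proof of Theorem 3.2

Write $\theta=\gamma\phi$. By Condition 1, positivity of the densities and Fubini's theorem, $\phi$ explains the alternative at $\gamma$ if and only if
$$|\theta(a)-\theta(b)|\ge d(a,b)\quad\text{for }\nu\otimes\nu\text{-almost all }(a,b)\in G.\tag{4}$$

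*Lower bounds.* Suppose (4) holds. Fix $F=\{c_1,\dots,c_r\}$ and $\epsilon>0$. Choose disjoint neighbourhoods $U_j$ of $c_j$ such that $d(c_j,\cdot)\le\epsilon$ on $U_j$, and such that $U_j\times U_l\subset G$ whenever $(c_j,c_l)\in G$. When $\mathcal T\subset\mathbb R$, take them to be intervals relative to $\mathcal T$.

The set $\prod_jU_j$ has positive measure. It therefore contains a point $(c_1',\dots,c_r')$ at which all the relevant inequalities (4) hold. For all $j,l$ this gives
$$|\theta(c_j')-\theta(c_l')|\ge d_G(c_j,c_l)-2\epsilon.$$
Order $F$ by the values $\theta(c_j')$, using the natural order if $\theta$ is nondecreasing. Along any increasing sequence, the increments of $\theta$ sum to at most $\gamma$. Hence $V(F,\prec)\le\gamma+2r\epsilon$. Letting $\epsilon\to0$ proves both lower bounds in (i).

*Upper bound for monotone links.* Suppose $R=\sup_FV(F,<)$ is finite. Define
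$$\theta(c)=\sup\{V(F,<):\max F\le c\}.$$
This function is nondecreasing, with values in $[0,R]$. For $a<b$, any increasing sequence of points at most $a$ can be continued through $a$ to $b$. Hence $\theta(b)\ge\theta(a)+d_G(a,b)$, and (4) holds everywhere with $\gamma=R$.

*Upper bound for all links.* Suppose $R=\sup_F\min_\prec V(F,\prec)$ is finite. Apply the preceding construction to a finite $F$ with its minimizing order. It gives a function $F\to[0,R]$ whose absolute differences dominate $d_G$.

Exhaust a countable dense set $\mathcal T_0$ by finite sets and take a diagonal subsequence. This gives $\theta_0:\mathcal T_0\to[0,R]$ with the same property. Define
$$\theta(a)=\lim_{\delta\downarrow0}\ \inf\{\theta_0(c):c\in\mathcal T_0\text{ within distance }\delta\text{ of }a\},$$
using the original metric of $\mathcal T$. This function is lower semicontinuous, hence Borel.

Given $(a,b)\in G$, choose $a_m\to a$ and $b_m\to b$ in $\mathcal T_0$ with $\theta_0(a_m)\to\theta(a)$ and $\theta_0(b_m)\to\theta(b)$. Since $G$ is open, $(a_m,b_m)\in G$ eventually. Continuity of $d$ gives $|\theta(a)-\theta(b)|\ge d(a,b)$. Thus (4) again holds everywhere with $\gamma=R$, which proves (i).

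*Part (ii).* For a complete design $d_G=d$. By the triangle inequality, $V(F,\prec)$ is attained by the sequence that visits every point of $F$.

*Part (iii).* For almost all $a<b$, inequality (4) holds at $(a,b)$, and also at $(a,c)$ and $(c,b)$ for almost all $c$. Fix such a pair and a partition $a=c_0<\dots<c_r=b$. Repeat the lower bound argument, moving only the interior points. This gives $\theta(b)-\theta(a)\ge\sum_jd(c_{j-1},c_j)$, and we take the supremum over partitions.

Arc length is additive over adjacent intervals. So the monotone $\theta$ constructed above satisfies $\theta(b)-\theta(a)=L(a,b)$. ∎

### A.3: Proofs of Corollaries 3.3 and 3.4 and Proposition 3.5

*Corollary 3.3(i).* The classical bounds allow log odds $\gamma$ in all pairs at once. By (2), this is possible exactly when one link has $|\phi(a_i)-\phi(b_i)|=1$ for all $i$. Such a link then allows every classical assignment law. It exists exactly when the observed graph can be two-coloured. A nondecreasing one exists exactly when $\max a_i<\min b_i$.

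*Corollary 3.3(ii).* We have $|h|\le D$ almost everywhere, so the alternative satisfies the classical bounds at $e^D$.

For a dichotomized design, a link equal to 0 on $A$ and 1 on $B$ gives $\gamma_*\le\sup_{A\times B}d$. Two-point sets in Theorem 3.2(i) give the reverse inequality. Any two distinct treatments are separated by some dichotomy, so the supremum over dichotomies is $D$.

*Corollary 3.3(iii).* The inequalities follow from the definitions. If $d(a,b)=|\theta(a)-\theta(b)|$, then a translate of $\theta$ takes values in $[0,D]$ and satisfies (4).

Conversely, suppose $\Lambda=D$ or $L=D$. Appendix A.2 gives $\theta:\mathcal T\to[0,D]$, nondecreasing in the second case, with $|\theta(a)-\theta(b)|\ge d(a,b)$ everywhere.

Choose $a',b'$ with $d(a',b')\ge D-\epsilon$, labelled so that $\theta(a')\le\epsilon$ and $\theta(b')\ge D-\epsilon$. For every $c$,
$$d(a',c)\le\theta(c)+\epsilon,\qquad d(a',c)\ge d(a',b')-d(c,b')\ge\theta(c)-2\epsilon.$$
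Hence $|\theta(a)-\theta(b)|\le d(a,b)+3\epsilon$ for all $a,b$. Let $\epsilon\to0$. ∎

*Corollary 3.4.* Place an $r\times r$ grid in the square, whose side we call $s$. Any path through the grid has $r^2-1$ steps, each of $d$-length at least $cs/r$. So $\Lambda=\infty$. Since $\gamma_*(\Phi)\ge\gamma_*(\Phi_{\rm all})$, Theorem 3.1(iii) applies at every $\gamma$. ∎

*Proposition 3.5.* Draw $(x,Y)$ from its law under the alternative. Set $u=Y$, and set every potential outcome equal to $Y$. Then draw $Z$ from its conditional law given $(x,Y)$ under the alternative. The observed law is unchanged, and there is no treatment effect.

The conditional density of $Z$ is proportional to $P(Z=z\mid x)\,p(u\mid z,x)$. The left side of (3) is therefore $e^{h(x,a,b,u,u')}$, which is at most $e^{d(a,b)}$ almost everywhere. The functions $\theta$ constructed in Appendix A.2 for the complete graph now give (3). ∎

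### A.4: Proof of Theorem 4.1

For positive densities $p,q$, put
$$h_{pq}(y_1,y_2)=\log\frac{p(y_1)q(y_2)}{p(y_2)q(y_1)},\qquad K(p,q;t)=E\,k(h_{pq},t),$$
where $(y_1,y_2)\sim p\otimes q$.

**Lemma A.1 (Triangle Inequality for Evidence).** For all positive densities $p,q,r$ and all $t_1,t_2\ge0$,
$$K(p,q;t_1+t_2)\le13\{K(p,r;t_1)+K(r,q;t_2)\}.$$

*Proof.* Let $\psi(v)=1-(1+v)e^{-v}$ for $v\ge0$, and $\psi(v)=0$ for $v<0$. Define
$$H(p,q;t)=e^{-t}E\,\psi(h_{pq}-t),$$
which is symmetric in $p$ and $q$.

*Step 1: comparison of $K$ and $H$.* Write $h=h_{pq}$. Exchanging $y_1$ and $y_2$ changes the sign of $h$ and multiplies the density by $e^{-h}$. Hence
$$K(p,q;t)=E[(1+e^{-h})k(h,t)\mathbb 1\{h>t\}].$$
For $h>t$,
$$(1+e^{-h})k(h,t)=\int_t^h\frac{e^{-s}-e^{-h}}{1+e^{-s}}\,ds,\qquad\int_t^h(e^{-s}-e^{-h})\,ds=e^{-t}\psi(h-t).$$
Therefore $H/2\le K\le H$.

*Step 2: splitting.* For $v>0$, the ratio $\psi(v)/v^2=\int_0^1se^{-sv}ds$ is decreasing. So $\sqrt\psi$ is subadditive on $[0,\infty)$. Since $\psi$ is nondecreasing, it follows that $\psi(v_1+v_2)\le2\psi(v_1)+2\psi(v_2)$ for all real $v_1,v_2$.

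Because $h_{pq}=h_{pr}+h_{rq}$, we obtain $H(p,q;t_1+t_2)\le2T_1+2T_2$, where
$$T_1=e^{-t_1-t_2}\iint p(y_1)q(y_2)\,\psi(h_{pr}-t_1),\qquad T_2=e^{-t_1-t_2}\iint p(y_1)q(y_2)\,\psi(h_{rq}-t_2).$$

*Step 3: change of measure.* Let $c_0=(1-e^{-1})^{-1}$. Using $q\le c_0e^{t_2}r+(q-c_0e^{t_2}r)_+$ and $\psi\le1$, we get
$$T_1\le c_0H(p,r;t_1)+e^{-t_2}\int(q-c_0e^{t_2}r)_+\,d\mu.$$
Since $ve^{-v}\le e^{-1}$, we have $\psi(v)\ge c_0^{-1}-e^{-v}$ for every real $v$. Thus, for each $y_2$,
$$\int r(y_1)\,\psi(h_{rq}-t_2)\,d\mu(y_1)\ge\Big\{c_0^{-1}-e^{t_2}\frac{r(y_2)}{q(y_2)}\Big\}_+.$$
Integrating against $q(y_2)$ gives
$$e^{-t_2}\int(q-c_0e^{t_2}r)_+\,d\mu\le c_0H(r,q;t_2).$$
Hence $T_1\le c_0\{H(p,r;t_1)+H(r,q;t_2)\}$.

Exchanging $(p,y_1,t_1)$ with $(q,y_2,t_2)$ gives the same bound for $T_2$. Step 1 now yields the lemma with constant $8c_0<13$. ∎

*Proof of Theorem 4.1.* Fix $\phi\in\Phi$ and a stratum with covariate $x$ and doses $z_1\le\dots\le z_n$. For $j\le l$, put
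$$K_{jl}=K\big(p(\cdot\mid z_j,x),\ p(\cdot\mid z_l,x);\ \gamma\{\phi(z_l)-\phi(z_j)\}\big).$$
This is zero when the two doses are equal. Under any design, $J(\phi)$ is the expected sum of $K_{jl}$ over the pairs formed.

Since $\phi$ is nondecreasing, the bias bounds add through any intermediate rank $m$. Apply Lemma A.1 and average over $m=j,\dots,l$:
$$K_{jl}\le\frac{13}{l-j+1}\sum_{m=j}^l(K_{jm}+K_{ml})\le13\sum_{m>j}\frac{K_{jm}}{m-j+1}+13\sum_{m<l}\frac{K_{ml}}{l-m+1}.$$
Each rank occurs at most once in a pairing. Every pairing therefore satisfies
$$\sum_{\text{pairs }(j,l)}K_{jl}\le26\sum_{j<l}\frac{K_{jl}}{l-j+1}.$$

Let $c_n=\sum_{g=1}^{n-1}(g+1)^{-1}\le\log n$. The harmonic design selects ranks $j<l$ with probability $1/\{2c_n(l-j+1)\}$. So the right side above is $52c_n$ times the expected sum under $\mathcal H$ in this stratum.

Averaging over strata gives $J_{\mathcal D}(\phi)\le52\log n\cdot J_{\mathcal H}(\phi)$ for every $\phi\in\Phi$. Take infima over $\phi$. ∎

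### A.5: Proof of Theorem 4.2

Below, $c$ and $C$ denote positive constants that depend only on $\gamma$. Let $R=\lfloor\log_2n\rfloor$. For each $g\in\{2,4,\dots,2^R\}$, consider the alternative with logit risk
$$f_g(z)=\frac{16\gamma}{n}\operatorname{dist}(z,2g\mathbb Z).$$
Write $\Upsilon_g$ for the corresponding slope. Note that $0\le f_g\le16\gamma g/n\le16\gamma$.

A pair with doses $a,b$ and bias bound $t$ contributes $P(Y_1\ne Y_2)\,k(\Delta,t)$ to $J$, where $\Delta=|f_g(a)-f_g(b)|$. On $[0,16\gamma]$, both the probability of discordance and the derivative of $\operatorname{expit}$ are bounded below. The contribution therefore lies between $c(\Delta-t)_+^2$ and $(\Delta-t)_+^2/8$.

*A design suited to $f_g$.* Divide the doses into $Q=\lfloor n/g\rfloor\ge n/(2g)$ consecutive blocks of size $g$, starting at dose 1. On each block $f_g$ is affine. Let $\mathcal D_g$ pair $z$ with $z+g/2$ within each block, so that every pair has $\Delta=8\gamma g/n$.

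For any nondecreasing link, the increments of $\gamma\phi$ over the blocks sum to at most $\gamma$. At least $Q/2$ blocks therefore have increment at most $2\gamma/Q\le4\gamma g/n$. These blocks contain at least $n/8$ pairs, each with $\Delta-t\ge4\gamma g/n$. Hence
$$\Upsilon_g(\mathcal D_g)\ge c\,g^2/n.$$

*An arbitrary design.* Let $\mathcal D$ pair doses $a<b$ with probability $\pi_{ab}$, so that $\sum\pi_{ab}\le n/2$. Take the link $z/n$, for which $t=\gamma(b-a)/n$.

Pairs with $b-a\ge16g$ have $t\ge\Delta$ and contribute nothing. All pairs have $\Delta\le16\gamma(b-a)/n$. Therefore
$$\frac{\Upsilon_g(\mathcal D)}{\Upsilon_g(\mathcal D_g)}\le\frac Cn\sum_{a<b}\pi_{ab}\Big(\frac{b-a}g\Big)^2\mathbb 1\{b-a<16g\}.$$

For fixed $a,b$, the sum over $g$ of $\{(b-a)/g\}^2\mathbb 1\{b-a<16g\}$ is a geometric series bounded by $256\cdot4/3$. The $R$ ratios thus have sum at most $C$. One of them is at most $C/R$, which proves the theorem. ∎
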